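\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title{Learning to match an expert on unknown seminorm costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask how much of an expert's performance can be recovered from $M$ demonstrations when the cost is unknown and the expert's policy has no prescribed form or regularity. The system is globally feedback linearizable with $n$ states, the running cost is any squared seminorm of the linearized state and input, and performance is averaged over a known distribution of initial states. When this distribution is rotation invariant, we combine sufficiently long demonstrations, started from states that the learner selects, into a globally stabilizing controller. With high probability, its cost is within a factor $1+O(\log^2 n/\log M)$ of the expert's for all seminorms at once. We then show, on a fully actuated system, that no learning algorithm improves this rate. Hence $n^{\Theta(\log(n)/\varepsilon)}$ demonstrations are, in the worst case, necessary and sufficient for a fixed factor $1+\varepsilon$. For arbitrary distributions of initial states, the best worst-case factor is of order $\sqrt{n/\log M}$, up to $\sqrt{\log n}$. These rates hold for large $n$ and $n^{10}\le M\le \exp(n^{1/10})$.
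\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Demonstrations are useful in control because they carry an objective that nobody has written down. Sultangazin, Pannocchi, Fraile, and Tabuada \cite{SPFT} give the comfort of a car's passengers as an example. They observe that the demonstrations of a feedback linearizable system can be added together in the linearizing coordinates, and they combine $n+1$ sufficiently long ones into a stabilizing controller.

Stability, however, does not tell us whether the learned ride is comfortable. For this purpose, \cite{SPFT} interpolates a smooth expert on a Delaunay triangulation of the demonstrated initial states. Covering a region finely takes exponentially many points in its dimension, and a human expert need not be smooth or even repeatable. We therefore ask the question directly: how many demonstrations does it take to perform as well as the expert, under a criterion that the learner is never told? For the costs considered here, the answer is far smaller than the number needed to predict what the expert would do.

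\subsection{Related work}

\emph{Policy-learning methods} obtain guarantees by restricting the policy, for instance to linear feedback \cite{Palan} or to a class of bounded complexity with incremental stability \cite{Tu}. For unknown nonlinear dynamics, errors can compound exponentially in the horizon even when the expert is smooth \cite{SPJ}. We assume instead that linearizing coordinates are known, and we place no restriction on the form of the policy.

\emph{Apprenticeship learning}, to which this work belongs, seeks to match the expert on every cost in a class \cite{AN,SS}. Its guarantees typically depend on the number of features, the cardinality, or the metric entropy of that class; see \cite{CM,Dew} for recent results. This does not give a useful bound for all seminorms on $\R^d$, since the $\varepsilon$-entropy of convex bodies grows like $\varepsilon^{-(d-1)/2}$ \cite{Bron}. Serving many losses with one learned object is also the aim of omniprediction \cite{Omni}. That averaging trajectories of a linear system does not increase a convex cost is used in learning model predictive control \cite{RB} and in online control \cite{Xu}. We are not aware of an earlier minimax rate for the problem studied here.

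Several of our tools come from \emph{convex geometry and learning theory}. Pisier \cite{Pisier} proved that taking the linear part of a function on the discrete cube or Gaussian space, with values in a $d$-dimensional normed space, increases its $L^2$ norm by a factor $O(\log d)$. Bourgain \cite{Bourgain} proved that this is sharp. Section \ref{sec:rot_construct} adapts to higher degrees the proof of Pisier's inequality by Bourgain and Milman \cite{BM}, which is explained in \cite{IRRRY}. Estimating low-degree components from samples goes back to \cite{LMN}, and our sampling density is of the kind used in weighted least squares \cite{CoMi}. The first lower bound uses tensor powers as in \cite{Krivine} and random features as in \cite{KK}. Section \ref{sec:arbitrary} relies on Alon's rank bound \cite{Alon}, and its rate parallels that of approximating convex bodies by polytopes \cite{Barvinok}.

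\subsection{Contributions}

We consider globally feedback linearizable systems without disturbances. Costs are squared seminorms in the linearizing coordinates, averaged over a known distribution of initial states. The learner selects where the demonstrations start, and they must last until the expert is close to the origin. In this setting, we bound the ratio between the learner's and the expert's cost as follows, for large $n$ and $n^{10}\le M\le\exp(n^{1/10})$:
\begin{itemize}
\item for rotation-invariant distributions, a linear combination of the demonstrations is, with high probability, globally stabilizing and has ratio $1+O(\log^2n/\log M)$ for all seminorms simultaneously (Theorem \ref{th:rot_upper});
\item on the system $\dot z=v$, every learner has ratio $1+\Omega(\log^2n/\log M)$ for some cost, even if it queries adaptively and the expert is a Lipschitz static feedback that is optimal for that cost (Theorem \ref{th:rot_lower});
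\item for arbitrary distributions, the best worst-case ratio lies between constant multiples of $\sqrt{n/\log M}$ and $\sqrt{n\log n/\log M}$ (Theorems \ref{th:arb_upper} and \ref{th:arb_lower}).
\end{itemize}
The first two statements are our main result. For rotation-invariant distributions and fixed $\varepsilon$, they show that $n^{\Theta(\log(n)/\varepsilon)}$ demonstrations are necessary and sufficient, in the worst case over systems, for the ratio $1+\varepsilon$. By comparison, rules that select $n+1$ demonstrations according to their initial states, such as the Delaunay rule, can need $e^{\Omega(n)}$ demonstrations for a bounded expected ratio (Proposition \ref{th:sparse}).

\section{Problem Statement and Preliminaries}

\subsection{Notations and basic definitions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $X^\dagger$ for the pseudoinverse of $X$. The sphere $S^{n-1}$ carries its uniform probability measure. Logarithms are natural, all maps are Borel, and $n\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

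The next lemma allows a single Euclidean estimate to serve for all seminorms.

\begin{lemma}\label{lem:sigma}
Let $\phi$ be a square-integrable $\R^d$-valued function on a measure space. Put $\Sigma=\int\phi\phi^\top$ and $|y|_\Sigma=(y^\top\Sigma^\dagger y)^{1/2}$. Then $\phi$ lies in the range of $\Sigma$ almost everywhere, and $\int|\phi|_\Sigma^2\le d$. Moreover, for every seminorm $q$ and every $y$ in the range of $\Sigma$:
\[
q(y)\le \Big(\int q(\phi)^2\Big)^{1/2}|y|_\Sigma .
\]
\end{lemma}
\begin{proof}
If $\Sigma\ell=0$, then $\int(\ell\cdot\phi)^2=0$. Also, $\int|\phi|_\Sigma^2=\rank\Sigma$. For the last claim, choose $\ell$ with $\ell\cdot y=q(y)$ and $|\ell\cdot y'|\le q(y')$ for all $y'$. Then $(\ell\cdot y)^2\le(\ell^\top\Sigma\ell)|y|_\Sigma^2$ and $\ell^\top\Sigma\ell\le\int q(\phi)^2$.
\end{proof}

\subsection{Problem Statement}

Let $\dot x=f(x)+g(x)u$ have $n$ states and $m\le n$ inputs. We assume that a known diffeomorphism $z=\Phi(x)$ of $\R^n$, with $\Phi(0)=0$, and a known invertible static feedback bring it to the form:
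\begin{equation}\label{eq:lin}
\dot z=Az+Bv .
\end{equation}
We work in these coordinates and write $w=(z,v)\in\R^d$, where $d=n+m\le2n$.

The initial state has a known distribution $\mu$ whose second moment matrix is finite and nonsingular. After a linear change of $z$, we may assume:
\begin{equation}\label{eq:iso}
\int\xi\xi^\top\dd\mu(\xi)=\frac1nI,\qquad\text{so that}\qquad\int|\xi|^2\dd\mu(\xi)=1 .
\end{equation}
This normalization makes every centered Gaussian distribution, and the uniform distribution on every centered ellipsoid, rotation invariant.

An \emph{expert} assigns to each $\xi\in\R^n$ a probability distribution on the solutions $w$ of \eqref{eq:lin} on $[0,T]$ with $z(0)=\xi$. It may thus be discontinuous, randomized, and history dependent. Our only assumptions are that, when $z(0)\sim\mu$:
\begin{equation}\label{eq:long}
\E\int_0^T|w(t)|^2\dd t<\infty,\qquad \E|z(T)|^2\le M^{-2}.
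\end{equation}
For a globally exponentially stabilizing expert, the second condition holds with $T$ of order $\log M$.

A \emph{learner} selects $M$ initial states, receives one demonstration from each, with independent randomization by the expert, and returns a controller. For a seminorm $q$ on $\R^d$, the costs of the expert and of this controller are:
\[
J_q=\Big(\E\int_0^Tq(w(t))^2\dd t\Big)^{1/2},\qquad
\widehat J_q=\Big(\E\int_0^\infty q(\widehat w(t))^2\dd t\Big)^{1/2},
\]
where $\widehat w$ is the closed-loop solution. In both cases $z(0)\sim\mu$, and in $\widehat J_q$ the demonstrations are held fixed. The learner is not told $q$. Our goal is a stabilizing controller for which $\widehat J_q\le RJ_q$, with $R$ as small as possible.

\begin{remark}
These costs include all positive semidefinite quadratic forms and all squared polyhedral norms, with no bound on their conditioning or on the number of facets. In the linearized quadrotor model of \cite{SPFT}, the vector $w$ consists of position, velocity, acceleration, and jerk.
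\end{remark}

\section{Learning a stabilizing controller from a kernel}\label{sec:kernel}

Here, we reduce the learning problem to the construction of a kernel that does not depend on the expert or on the cost.

\begin{definition}\label{def:kernel}
Let $K:\R^n\times\R^n\to\R$ satisfy $D=\iint K^2\dd\mu\dd\mu<\infty$, and write $(KF)(\xi)=\int K(\xi,\xi')F(\xi')\dd\mu(\xi')$. We call $K$ a \emph{kernel of gain $R$ and size $D$} if:
\begin{enumerate}[label=(\roman*)]
\item $\int K(\xi,\xi')\xi'\dd\mu(\xi')=\xi$ for $\mu$-almost every $\xi$;
\item $\|q(KF)\|_{L^2(\mu)}\le R\|q(F)\|_{L^2(\mu)}$ for every $F\in L^2(\mu;\R^d)$ and every seminorm $q$ on $\R^d$.
\end{enumerate}
\end{definition}

By (i), the operator $K$ fixes an $n$-dimensional subspace of $L^2(\mu)$, so $D\ge n$.

\subsection{Expert demonstrations}

We draw the initial states $\xi^1,\dots,\xi^M$ independently from the distribution whose density with respect to $\mu$ is:
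\[
\omega(\xi')=\frac12|\xi'|^2+\frac1{2D}\int K(\xi,\xi')^2\dd\mu(\xi).
\]
Let $w^i=(z^i,v^i)$ be the resulting demonstrations. We denote by $Z(t)$, $V(t)$, and $W(t)$ the matrices whose $i$th columns are $z^i(t)$, $v^i(t)$, and $w^i(t)$, each divided by $\sqrt{M\omega(\xi^i)}$.

\subsection{Constructing the learned controller}

Put $s=M^{1/10}$. For $\xi\in\R^n$, define $\zeta^0(\xi)\in\R^M$ by:
\[
\zeta^0_i(\xi)=\frac{K(\xi,\xi^i)}{\sqrt{M\omega(\xi^i)}} .
\]
To keep the coefficients bounded, let $\zeta^1(\xi)=\zeta^0(\xi)$ if $|\zeta^0(\xi)|\le s^3|\xi|$, and let $\zeta^1(\xi)=0$ otherwise. To make the combination start exactly at $\xi$, let:
\[
\zeta(\xi)=\zeta^1(\xi)+Z(0)^\dagger\big(\xi-Z(0)\zeta^1(\xi)\big).
\]
Following \cite{SPFT}, we replay the combination on consecutive intervals of length $T$:
\begin{equation}\label{eq:controller}
v(t)=V(t-pT)\,\zeta(z(pT)),\qquad t\in[pT,(p+1)T),\quad p=0,1,\dots
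\end{equation}
If $Z(0)$ has rank $n$, then $Z(0)\zeta(\xi)=\xi$. By linearity of \eqref{eq:lin}, the closed-loop solution on the $p$th interval is then $\widehat w(t)=W(t-pT)\zeta(z(pT))$.

\subsection{Stability and cost of the learned controller}

We call \eqref{eq:controller} \emph{globally stabilizing} if there is $\Gamma<\infty$ such that $|z(t)|\le\Gamma2^{-t/T}|z(0)|$ for all $z(0)\in\R^n$ and $t\ge0$. Since $\Phi$ is a diffeomorphism of $\R^n$, this gives global asymptotic stability in the $x$-coordinates.

\begin{theorem}\label{th:transfer}
Let $K$ be a kernel of gain $R$ and size $D\le M^{1/10}$, and let the expert satisfy \eqref{eq:long}. With probability at least $1-5M^{-1/10}$, the controller \eqref{eq:controller} is globally stabilizing and, for all seminorms $q$ simultaneously:
\[
\widehat J_q\le\big(R+9M^{-1/10}\big)J_q .
\]
\end{theorem}
\begin{proof}
Note that $2\le n\le D\le s$. Let $\Sigma=\E\int_0^Tww^\top\dd t$, and let $|y|_*^2=\int_0^T|y(t)|_\Sigma^2\dd t$ for signals $y$ with values in the range of $\Sigma$. Almost surely, all demonstrations are such signals. Lemma \ref{lem:sigma} gives $\E|w|_*^2\le d$ and, for every $q$:
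\begin{equation}\label{eq:dominate}
\Big(\int_0^Tq(y(t))^2\dd t\Big)^{1/2}\le J_q|y|_* .
\end{equation}
Let $F(\xi)=\E[w\mid z(0)=\xi]$. Applying Definition \ref{def:kernel}(ii) at each time, and then Jensen's inequality, we obtain:
\begin{equation}\label{eq:mean}
\int\!\!\int_0^Tq\big(KF(\xi)(t)\big)^2\dd t\dd\mu(\xi)\le R^2J_q^2 .
\end{equation}

We next bound the sampling errors. For almost every $\xi$, the signal $W\zeta^0(\xi)$ is the average of the $M$ independent terms $K(\xi,\xi^i)w^i/\omega(\xi^i)$, each with mean $KF(\xi)$. Likewise, $Z(0)\zeta^0(\xi)$ is an average with mean $\xi$, and $nZ(0)Z(0)^\top$ is an average with mean $I$. We bound variances by second moments and use $\int K(\xi,\xi')^2\dd\mu(\xi)\le2D\omega(\xi')$ and $|\xi'|^2\le2\omega(\xi')$. Writing $W_i$ for the columns of $W$, this gives the middle column below:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
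\text{quantity}&\text{expectation at most}&\text{threshold}\\ \hline
\int|W\zeta^0-KF|_*^2\dd\mu&2Dd/M&4s^{-7}\\
\int|Z(0)\zeta^0(\xi)-\xi|^2\dd\mu(\xi)&2D/M&2s^{-8}\\
\|nZ(0)Z(0)^\top-I\|_F^2&2n^2/M&2s^{-7}\\
\sum_i|W_i|_*^2&d&2s^2\\
\|Z(T)\|_F^2&M^{-2}&s^{-19}
\end{array}
\]
By Markov's inequality, all five quantities are at most their thresholds with probability at least $1-5/s$. We work on this event, which does not depend on $q$.

The third row shows that $Z(0)$ has rank $n$ and $\|Z(0)^\dagger\|\le\sqrt{2s}$. Together with the fourth row, and because $I-Z(0)^\dagger Z(0)$ is an orthogonal projection, this yields for all $\chi\in\R^M$ and $\xi\in\R^n$:
\begin{equation}\label{eq:three}
|W\chi|_*\le\sqrt2\,s|\chi|,\qquad|WZ(0)^\dagger\xi|_*\le2s^{3/2}|\xi|,\qquad|\zeta(\xi)|\le2s^3|\xi| .
\end{equation}
The fifth row now gives $|z((p+1)T)|\le\gamma|z(pT)|$ with $\gamma=2s^{-13/2}\le1/2$. As $Z$ is bounded on $[0,T]$, the controller is globally stabilizing.

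It remains to bound the cost. Let $\mathcal G=\{\xi:|\zeta^0(\xi)|\le s^3|\xi|\}$. On the first interval, the closed-loop solution from $\xi$ is:
\[
\mathbf 1_{\mathcal G}KF+\mathbf 1_{\mathcal G}(W\zeta^0-KF)+\mathbf 1_{\mathcal G}WZ(0)^\dagger(\xi-Z(0)\zeta^0)+\mathbf 1_{\mathcal G^c}WZ(0)^\dagger\xi .
\]
The first term is bounded by \eqref{eq:mean}. We measure the others in the norm $(\int|\cdot|_*^2\dd\mu)^{1/2}$. The second is at most $2s^{-7/2}$ and the third is at most $2\sqrt2s^{-5/2}$. For the fourth, we have $|\xi|\le s^{-3}|\zeta^0(\xi)|$ outside $\mathcal G$, and $\int|\zeta^0|^2\dd\mu\le2D\le2s$ by the choice of $\omega$. It is therefore at most $2\sqrt2s^{-1}$. By \eqref{eq:three}, the later intervals contribute at most:
\[
\sum_{p\ge1}\sqrt2\,s\cdot2s^3\gamma^p\le8\sqrt2\,s^{-5/2}.
\]
For $s\ge2$, these four bounds sum to less than $9/s$. The triangle inequality and \eqref{eq:dominate} complete the proof.
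\end{proof}

\begin{remark}
The construction uses neither $A$ nor $B$. We have not tried to optimize the exponent $1/10$.
\end{remark}

\section{Learning with rotation-invariant initial states}

We now construct a kernel of small gain for rotation-invariant $\mu$, and then prove that the resulting rate cannot be improved by any learner.

\subsection{Preliminaries}

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$ on $S^{n-1}$. Its dimension is at most $n^j$. The orthogonal projection onto $\mathcal H_j$ has kernel $Y_j(\theta\cdot\theta')$ for a polynomial $Y_j$, with $Y_1(t)=nt$. For $|\rho|<1$, the Poisson operator $P_\rho$ multiplies $\mathcal H_j$ by $\rho^j$. Its kernel $(1-\rho^2)|\rho\theta-\theta'|^{-n}$ is positive, symmetric, and has integral one \cite[Ch.~1, 5]{ABR}. By Jensen's inequality, for every seminorm $q$:
\begin{equation}\label{eq:poisson}
\|q(P_\rho F)\|_{L^2}\le\|q(F)\|_{L^2}.
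\end{equation}

We also use four standard facts; see \cite[Ch.~4]{DL} and \cite[Ch.~2, 3]{Ver}.
\begin{enumerate}[label=(F\arabic*)]
\item A polynomial $P$ of degree at most $\Delta$ with $|P|\le1$ on $[-1,1]$ satisfies $|P(t)|\le(|t|+\sqrt{|t|^2+1})^\Delta\le e^{\Delta|t|}$ for all complex $t$.
\item A trigonometric polynomial $P$ of degree at most $\Delta$ satisfies $\sup|P'|\le\Delta\sup|P|$.
\item Let $(X_l,X'_l)$, $l=1,\dots,b$, be independent copies of a centered Gaussian pair with variances at most $\Lambda$. For $0<t\le1$, the average of $X_lX'_l$ differs from its mean by more than $t\Lambda$ with probability at most $2e^{-cbt^2}$.
\item If $\theta$ is uniform on $S^{a-1}$ and $|\theta'|=1$, then $\E(\theta\cdot\theta')^k\le(k-1)!!\,a^{-k/2}$ for even $k$. Hence $\E e^{t\theta\cdot\theta'}\le e^{t^2/(2a)}$ for all real $t$.
\end{enumerate}

\subsection{Constructing the learned controller}\label{sec:rot_construct}

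Suppose that we average the expert's solutions over initial states whose mean is $\rho\xi$, and divide by $\rho$. The result starts at $\xi$ and, by \eqref{eq:poisson}, costs at most $1/\rho$ times as much as the expert. Averaging also suppresses the harmonics of high degree, which are the ones that cannot be learned. The next lemma balances these two effects.

\begin{lemma}\label{lem:multiplier}
For every integer $k\ge1$ and $0<\eta\le1/2$, there is a signed measure $\nu$, compactly supported in $(-1,1)$, whose moments $\lambda_j=\int\rho^j\dd\nu(\rho)$ and total variation $\|\nu\|$ satisfy:
\[
\lambda_0=0,\qquad\lambda_1=1,\qquad|\lambda_j|\le\eta\ \text{ for }j>k,\qquad\|\nu\|\le1+C\frac{\log(1/\eta)}k .
\]
\end{lemma}
\begin{proof}
Replacing $\nu$ by its odd part makes $\lambda_0=0$ and preserves the other properties, so we ignore that condition. Put $L=\log(1/\eta)$. If $k\ge L$, take $\rho=\eta^{1/k}$ and $\nu=\delta_\rho/\rho$. Then $\lambda_j=\rho^{j-1}$ and $\|\nu\|=e^{L/k}\le1+2L/k$.

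If $k<L$, let $\Delta=\lceil12L\rceil$ and let $\mathcal P$ be the span of $t,t^{k+1},t^{k+2},\dots,t^\Delta$. Suppose $P=\sum_j a_jt^j\in\mathcal P$ is bounded by one on $[-1,1]$. By (F1) and Cauchy's estimate on the circle of radius $j/\Delta$, we have $|a_j|\le(e\Delta/j)^j$. Evaluating $P$ at $t_0=k/(2e\Delta)$ gives:
\[
|a_1|t_0\le1+\sum_{j>k}2^{-j}\le\frac32 .
\]
After rescaling, $|P'(0)|\le(17\Delta/k)\max_{|t|\le1/2}|P(t)|$ for all $P\in\mathcal P$. The Hahn--Banach and Riesz theorems provide a measure $\nu$ on $[-1/2,1/2]$ with $\|\nu\|\le17\Delta/k$ and $\int P\dd\nu=P'(0)$ on $\mathcal P$. Thus $\lambda_1=1$ and $\lambda_j=0$ for $k<j\le\Delta$. For $j>\Delta$, we have $|\lambda_j|\le17\Delta2^{-\Delta}\le e^{-\Delta/12}\le\eta$.
\end{proof}

Apply the lemma with $\eta=1/(nk)$. For $r,r'\ge0$ and unit vectors $\theta,\theta'$, define:
\begin{equation}\label{eq:kernel}
K(r\theta,r'\theta')=rr'\sum_{j=1}^k\lambda_jY_j(\theta\cdot\theta').
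\end{equation}

\begin{theorem}\label{th:rot_upper}
Let $\mu$ be rotation invariant, let $M\ge n^{10}$, and let the expert satisfy \eqref{eq:long}. There is a choice of $k$, depending only on $n$ and $M$, for which the following holds with probability at least $1-5M^{-1/10}$. The controller \eqref{eq:controller} with the kernel \eqref{eq:kernel} is globally stabilizing and, for all seminorms $q$ simultaneously:
\[
\widehat J_q\le\Big(1+C\,\frac{\log n\,\log(n\log M)}{\log M}\Big)J_q .
\]
In particular, the factor is at most $1+C\log^2n/\log M$ when $M\le e^n$.
\end{theorem}
\begin{proof}
Under $\mu$, the state is $r\theta$, where $\theta$ is uniform, $r$ is independent of $\theta$, and $\E r^2=1$. For $F\in L^2(\mu;\R^d)$, put $\bar F(\theta)=\E_r[rF(r\theta)]$. The Cauchy--Schwarz inequality gives $\|q(\bar F)\|_{L^2}\le\|q(F)\|_{L^2(\mu)}$. We have:
\[
KF(r\theta)=r\Big(\int P_\rho\bar F\dd\nu(\rho)-\mathcal U\bar F\Big)(\theta),
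\]
where $\mathcal U$ multiplies $\mathcal H_j$ by $\lambda_j$ for $j>k$ and by zero for $j\le k$. For the identity map $F(\xi)=\xi$, we get $\bar F(\theta)=\theta$, so $\lambda_1=1$ gives Definition \ref{def:kernel}(i).

Apply Lemma \ref{lem:sigma} to $\bar F$. The function $\mathcal U\bar F$ takes values in the range of the resulting matrix $\Sigma$, and Parseval's identity gives $\int|\mathcal U\bar F|_\Sigma^2\le\eta^2d$. Hence $\|q(\mathcal U\bar F)\|_{L^2}\le\eta\sqrt d\,\|q(\bar F)\|_{L^2}$. Together with \eqref{eq:poisson}, this shows that $K$ has gain:
\[
R=\|\nu\|+\eta\sqrt d\le1+C\frac{\log(nk)}k .
\]

The size of $K$ is $D=\sum_{j=1}^k\lambda_j^2\dim\mathcal H_j$. It equals $n$ if $k=1$. In general, $|\lambda_j|\le\|\nu\|\le C\log n$, so $D\le n^{k+k_0}$ for an absolute integer $k_0\ge0$. Choose:
\[
k=\max\Big\{1,\Big\lfloor\frac{\log M}{10\log n}\Big\rfloor-k_0\Big\}.
\]
Then $D\le M^{1/10}$ and $c\log M/\log n\le k\le\log M$. Theorem \ref{th:transfer} applies, and its additional term $9M^{-1/10}$ is at most $90/\log M$.
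\end{proof}

\begin{remark}
For this kernel, $\omega(\xi)=|\xi|^2$. If $\mu$ is uniform on the sphere, the demonstrations therefore start from $\mu$ itself. For $k=1$, the gain bound is Pisier's inequality on the sphere and $\zeta(\xi)=Z(0)^\dagger\xi$. This is the sampled controller of \cite{SPFT} with a pseudoinverse in place of the inverse.
\end{remark}

\subsection{Optimality of the learned controller}

We now allow the learner to be randomized, to select each initial state after seeing the previous demonstrations, and to return any controller. We begin by turning a static problem into a control problem.

Consider $\dot z=v$ on $\R^n=\R^a\times\R^b$, and use subscripts $1$ and $2$ for the two blocks. Put $y=v+z$, so that $\dot z=-z+y$. Let $F:S^{a-1}\to\R^b$ be Lipschitz, and extend it to $\R^a$ by $F(r\theta)=rF(\theta)$ for $r\ge0$. Given a norm $q_0$ on $\R^a\times\R^b$, define an expert $v=\kappa(z)$ and a seminorm $q$ by:
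\begin{equation}\label{eq:instance}
\kappa(z)=-z+(0,F(z_1)),\qquad q(z,v)=\max\{q_0(z_1-y_1/2,\,y_2),\,|y_1|\}.
\end{equation}

\begin{lemma}\label{lem:reduction}
The following statements hold for solutions with $z(0)=\xi$.
\begin{enumerate}[label=(\roman*)]
\item The feedback $\kappa$ is globally Lipschitz. Its solution is $z(t)=e^{-t}(\xi_1,\xi_2+tF(\xi_1))$, and it has $\int_0^\infty q^2\dd t=\frac12q_0(\xi_1,F(\xi_1))^2$.
\item Any solution has finite cost if and only if $z_1$ and $y$ are square integrable. In that case, $\int_0^\infty q^2\dd t\ge\frac12q_0(\xi_1,\bar y)^2$, where $\bar y=2\int_0^\infty e^{-t}y_2\dd t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is a direct computation. The first claim in (ii) holds because $q$ is a norm of $(z_1,y)$. If the cost is finite, $z_1$ is bounded. Integrating $\frac{\mathrm d}{\mathrm dt}(e^{-t}z_1)=-2e^{-t}(z_1-y_1/2)$ then gives:
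\[
(\xi_1,\bar y)=2\int_0^\infty e^{-t}(z_1-y_1/2,\,y_2)\dd t .
\]
Apply $q_0$ and the Cauchy--Schwarz inequality.
\end{proof}

Thus $\kappa$ is globally exponentially stabilizing, and a demonstration of any length reveals at most one value of $F$ on the sphere. The difficult cost will be built from a bounded polynomial that looks, to high order at the origin, like a line of slope greater than one.

\begin{lemma}\label{lem:test}
There is an absolute constant $C_0$ with the following property. For every integer $k\ge1$ and every $\varepsilon\ge1/k$, there is a polynomial $\psi(t)=\sum_{j>k}c_jt^j$ of degree at most $C_0k(1+\varepsilon)$ such that:
\[
\max_{|t|\le1}|(1+\varepsilon)t-\psi(t)|\le1,\qquad\sum_j|c_j|\le e^{C_0k\varepsilon}.
\]
\end{lemma}
\begin{proof}
Put $R=1+\varepsilon$. We construct $\varphi(t)=Rt-\psi(t)$.

Suppose first that $\varepsilon\le1$. Let $r=\lceil1/\varepsilon\rceil\le2/\varepsilon$, $\ell=\lceil k\varepsilon\rceil\le2k\varepsilon$, and $N=500\ell$. Define:
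\[
\chi(\tau)=\sum_{i<\ell}\binom Ni\tau^i(1-\tau)^{N-i},\qquad\varphi(t)=Rt\,\chi(t^{2r}).
\]
For $\tau\in[0,1]$, $\chi(\tau)$ is the probability that a binomial variable with parameters $N$ and $\tau$ is less than $\ell$. In particular, $|\varphi(t)|\le1$ for $|t|\le1/R$. If $1/R\le|t|\le1$, then $\tau=t^{2r}\ge e^{-2r\varepsilon}\ge e^{-4}$, so $N\tau\ge9\ell$. Chebyshev's inequality gives $\chi(\tau)\le81/(64N\tau)<1/2$, and again $|\varphi(t)|\le1$. Since $\tau^\ell$ divides $1-\chi(\tau)$, all terms of $\psi$ have degree greater than $2r\ell\ge k$. Finally, $\sum_j|c_j|\le2\cdot3^N$ and $\deg\psi\le1+2rN\le1+4000k$.

Suppose next that $\varepsilon>1$. Let $A_k$ be the Taylor polynomial of $\arcsin$ of order $k$. Its coefficients are nonnegative and sum to at most $\pi/2$. The entire function:
\[
\tfrac12A_k(\sin2Rt)=\sum_jb_jt^j
\]
equals $Rt+O(t^{k+1})$ near zero and is bounded by $\pi/4$ on $\R$. Comparing coefficients, $\sum_j|b_j|2^j\le\frac12A_k(\sinh4R)\le e^{4Rk}$. Let $\varphi$ be its truncation at degree $\lceil10Rk\rceil$. On $[-1,1]$, the truncation error is at most $2^{-10Rk}e^{4Rk}<1/5$, so $|\varphi|\le1$ there. Moreover, $\sum_j|c_j|\le e^{4Rk}\le e^{8k\varepsilon}$.
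\end{proof}

\begin{theorem}\label{th:rot_lower}
Let $n$ be sufficiently large, let $n\le M\le\exp(n^{1/10})$, and consider $\dot z=v$ on $\R^n$ with any rotation-invariant $\mu$ satisfying \eqref{eq:iso}. For every $T$ and every learner, there are a seminorm $q$ and an expert such that, with probability at least $9/10$:
\[
\widehat J_q\ge\Big(1+c\,\frac{\log^2n}{\log M}\Big)J_q .
\]
The expert is a globally Lipschitz, globally exponentially stabilizing static feedback. It minimizes $\int_0^\infty q^2\dd t$ from every initial state, and it satisfies \eqref{eq:long} when $T\ge C\log M$.
\end{theorem}
\begin{proof}
Throughout, $o(1)$ refers to $n\to\infty$, uniformly in all other data. Set:
\[
a=\lfloor\sqrt n\rfloor,\quad b=n-a,\quad k=2\Big\lceil\frac{15\log M}{\log n}\Big\rceil,\quad\varepsilon=\frac{\log n}{20C_0k},\quad R=1+\varepsilon,\quad\beta=2n^{-3/20}.
\]
For large $n$, we have $k\varepsilon\ge1$, $R\le C\log n$, and $\varepsilon\ge c\log^2n/\log M\ge n^{-1/10}$. Also $k/a\le n^{-1/3}$, so that $(k/a)^{k/2}\le M^{-5}$. Lemma \ref{lem:test} provides $\psi$ with degree at most $n$ and $\Lambda=\sum_j|c_j|\le n^{1/20}$.

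\emph{Step 1: a random expert and its cost.} Let $G_{l,j}\in(\R^a)^{\otimes j}$, for $1\le l\le b$ and $k<j\le\deg\psi$, be independent standard Gaussian tensors. We collect them in one standard Gaussian vector $G$. Define $F,H:S^{a-1}\to\R^b$ by:
\[
F_l(\theta)=\sum_j|c_j|^{1/2}\langle G_{l,j},\theta^{\otimes j}\rangle,\qquad
H_l(\theta)=\sum_j\sgn(c_j)|c_j|^{1/2}\langle G_{l,j},\theta^{\otimes j}\rangle .
\]
These variables have variance $\Lambda$, and $\E[H_l(\theta')F_l(\theta)]=\psi(\theta'\cdot\theta)$. Consider:
\[
\mathcal E(\theta',\theta)=\frac1bH(\theta')\cdot F(\theta)-\psi(\theta'\cdot\theta).
\]
By (F3), at each point, $|\mathcal E|\le n^{-1/5}\Lambda$ except with probability $2\exp(-cn^{3/5})$. Along great circles in either variable, $\mathcal E$ is a trigonometric polynomial of degree at most $n$. By (F2), $\sup|\mathcal E|$ is at most twice the maximum over pairs from a geodesic $1/(4n)$-net. There is such a net with at most $(Cn)^a$ points, and $a\log n=o(n^{3/5})$. Hence $\sup|\mathcal E|\le\beta$ with probability $1-o(1)$. The same argument with $F$ in place of $H$ gives $\sup|F|^2\le b(\Lambda+\beta)\le b^2$ with probability $1-o(1)$. Call $G$ \emph{good} if both bounds hold.

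We use \eqref{eq:instance} with this $F$ and the norm:
\[
q_0(\xi_1,y_2)=\max\Big\{(1+\beta)|\xi_1|,\ \frac{|y_2|}b,\ \max_{|\theta'|=1}\Big|R\,\theta'\cdot\xi_1-\frac1bH(\theta')\cdot y_2\Big|\Big\}.
\]
If $G$ is good, Lemma \ref{lem:test} gives $q_0(\theta,F(\theta))=1+\beta$ for every $\theta$. Since $q_0(\xi_1,\cdot)\ge(1+\beta)|\xi_1|$, Lemma \ref{lem:reduction} shows that $\kappa$ is optimal from every initial state. It also gives $|z(T)|\le(1+nT)e^{-T}|\xi|$, which implies the claim about \eqref{eq:long}. With $\sigma^2=\int|\xi_1|^2\dd\mu$, we have:
\begin{equation}\label{eq:expert_cost}
J_q^2\le\tfrac12\sigma^2(1+\beta)^2 .
\end{equation}

\emph{Step 2: the learned controller determines a function on the sphere.} Fix the random seed used in learning. We may assume that the learner is given the values $F(\theta^1),\dots,F(\theta^M)$ at its adaptively selected directions, since they determine the demonstrations. We call these values the data.

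If the learned controller has $\E\int_0^\infty(|z_1|^2+|y|^2)\dd t=\infty$, then $\widehat J_q=\infty$; in that case put $h=0$. Otherwise, write $\xi_1=r\theta$, with $\theta$ uniform and independent of $r$, and put $h(\theta)=\E[r\bar y\mid\theta]/\sigma^2$. The function $h\in L^2(S^{a-1};\R^b)$ depends on $G$ only through the data. Since $(\theta,h(\theta))=\E[r(\xi_1,\bar y)\mid\theta]/\sigma^2$, Lemma \ref{lem:reduction}(ii) and the Cauchy--Schwarz inequality give:
\begin{equation}\label{eq:learner_cost}
\widehat J_q^{\,2}\ge\tfrac12\sigma^2\int q_0(\theta,h(\theta))^2\dd\theta .
\end{equation}

\emph{Step 3: $h$ is almost orthogonal to $H$.} Write $H=\mathcal TG$, where $\mathcal T$ is a linear map into $L^2(S^{a-1};\R^b)$. The operator $\mathcal T\mathcal T^*$ acts on each of the $b$ components by the kernel $\sum_j|c_j|(\theta\cdot\theta')^j$, whose absolute value is at most $\Lambda(\theta\cdot\theta')^k$. By Schur's test and (F4):
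\[
\|\mathcal T\|^2\le\Lambda(k/a)^{k/2}\le nM^{-5}.
\]
The data are $bM$ adaptively chosen linear functionals of $G$. Let $\Pi$ be the orthogonal projection onto their span. The data determine $\Pi G$. By induction on the queries, $(I-\Pi)G$ is, conditionally on the data, a standard Gaussian vector in $\ker\Pi$. Consequently, $\E|\Pi G|^2=\E|G|^2-\E\dim\ker\Pi\le bM$.

Put $X=\langle H,h\rangle_{L^2}/b=\langle G,\mathcal T^*h\rangle/b$. Conditioning on the data, we obtain:
\[
\E\big[X^2\,\mathbf 1\{\|h\|_{L^2}\le Rb\}\big]\le R^2\|\mathcal T\|^2\big(\E|\Pi G|^2+1\big)\le R^2n^2M^{-4}\le R^2n^{-2}.
\]
Hence, with probability $1-o(1)$, either $\|h\|_{L^2}>Rb$ or $|X|\le\beta$.

\emph{Step 4: conclusion.} In the first case, the second term of $q_0$ gives $\|q_0(\theta,h(\theta))\|_{L^2}\ge R$. In the second case, the third term with $\theta'=\theta$ gives $\int q_0(\theta,h(\theta))\dd\theta\ge R-X\ge R-\beta$. By \eqref{eq:expert_cost} and \eqref{eq:learner_cost}, with probability $1-o(1)$ the vector $G$ is good and:
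\[
\widehat J_q\ge\frac{R-\beta}{1+\beta}J_q\ge\Big(1+\frac\varepsilon2\Big)J_q ,
\]
where we used $\beta=o(\min\{1,\varepsilon\})$. By Fubini's theorem, there is a good $G$ for which this holds with probability at least $9/10$ over the learner's seed.
\end{proof}

\begin{remark}
The system in Theorem \ref{th:rot_lower} has $m=n$. Theorem \ref{th:rot_upper} holds for every $m\le n$, but we do not prove a matching lower bound when the number of inputs is fixed.
\end{remark}

The Delaunay rule of \cite{SPFT} is justified there as the best choice among triangulations for approximating a smooth expert. The next proposition shows that no triangulation approaches the rate of Theorem \ref{th:rot_upper}.

\begin{proposition}\label{th:sparse}
Consider $\dot z=v$ with $n\ge4$ and a rotation-invariant $\mu$. There are a randomized expert and a seminorm $q$ with the following property. Fix any $M$ initial states for the demonstrations. Suppose the learned solution from each $\xi$ is, on $[0,T]$, a linear combination of at most $n+1$ demonstrations, with coefficients depending only on $\xi$ and those initial states. Then $\E\widehat J_q\ge c\sqrt{n/\log(2M)}\,J_q$.
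\end{proposition}
\begin{proof}
Use \eqref{eq:instance} with $a=\lfloor n/2\rfloor$, $b=n-a$, and $q_0(\xi_1,y_2)=\max\{|\xi_1|,|y_2|_1\}$, where $|\cdot|_1$ is the $\ell^1$ norm. In each run, the expert takes $F$ on the sphere to be a uniformly random coordinate vector of $\R^b$. Let $F^i$ be its choice in the $i$th demonstration. With $\tau^2=\int_0^Te^{-2t}\dd t$ and $\sigma$ as above, $J_q=\tau\sigma$. A combination with coefficients $\zeta_i(\xi)$ has:
\[
\widehat J_q\ge\tau\|X\|_{L^2(\mu)},\qquad X(\xi)=\Big|\sum_i\zeta_i(\xi)|\xi_1^i|F^i\Big|_1 .
\]
Each vector $F^i$ used in this sum differs from all the others used with probability at least $(1-1/b)^n\ge1/16$. Let $\theta$ and $\theta^i$ be the directions of $\xi_1$ and of the nonzero $\xi^i_1$. Taking the inner product of $\xi_1=\sum_i\zeta_i\xi_1^i$ with $\theta$, we obtain:
\[
\E X(\xi)\ge\frac1{16}\sum_i|\zeta_i(\xi)||\xi^i_1|\ge\frac{|\xi_1|}{16\max_i|\theta\cdot\theta^i|}.
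\]
By (F4), the mean of this maximum over $\theta$ is at most $\sqrt{2\log(2M)/a}$. Since $|\xi_1|$ and $\theta$ are independent, Jensen's inequality completes the proof.
\end{proof}

\section{Learning with arbitrary initial states}\label{sec:arbitrary}

We now drop rotation invariance. A guarantee for all seminorms is still possible, but a bounded ratio can require exponentially many demonstrations.

\subsection{Constructing the learned controller}

We use the following result of Alon \cite[Theorem 1.1]{Alon}. There is $c_1>0$ such that a real $N\times N$ matrix with unit diagonal and off-diagonal entries of modulus at most $\gamma$, where $1/(2\sqrt N)\le\gamma<1/4$, has rank at least:
\begin{equation}\label{eq:alon}
\frac{c_1\log N}{\gamma^2\log(1/\gamma)} .
\end{equation}
The next lemma converts any such rank bound into a kernel.

\begin{lemma}\label{lem:duality}
Let $N\ge2$ and $0<\gamma<1$. Suppose that every real $N\times N$ matrix with unit diagonal and off-diagonal entries of modulus at most $\gamma$ has rank greater than $n$. Then every $\mu$ satisfying \eqref{eq:iso} admits a kernel of gain $4/\gamma$ and size at most $16N^2/\gamma^2$.
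\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of $K\in L^2(\mu\otimes\mu)$ such that $\iint K^2\le16N^2/\gamma^2$ and the operator with kernel $|K|$ has norm at most $4/\gamma$ on $L^2(\mu)$. Since $q(KF)\le|K|\,q(F)$ pointwise, every element of $\mathcal K$ satisfies Definition \ref{def:kernel}(ii). The set $\mathcal K$ is convex and weakly compact. By the separation theorem, some element also satisfies (i), provided that for each $G\in L^2(\mu;\R^n)$ there is $K\in\mathcal K$ with:
\begin{equation}\label{eq:separation}
\iint KP\dd\mu\dd\mu\ge\int P(\xi,\xi)\dd\mu(\xi),\qquad P(\xi,\xi')=G(\xi)\cdot\xi' .
\end{equation}

Put $\alpha(\xi)=\max\{P(\xi,\xi),0\}^{1/2}$. If $\alpha=0$ almost everywhere, take $K=0$. Otherwise, scale $G$ so that $\nu=\alpha^2\mu$ is a probability measure on $\Omega=\{\alpha>0\}$. The right side of \eqref{eq:separation} is then at most one. Call $\xi,\xi'\in\Omega$ \emph{adjacent} if:
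\[
|P(\xi,\xi')|+|P(\xi',\xi)|\ge\gamma\,\alpha(\xi)\alpha(\xi').
\]
For any $N$ points of $\Omega$, repetitions allowed, the matrix $P(\xi^i,\xi^j)/(\alpha(\xi^i)\alpha(\xi^j))$ has unit diagonal and rank at most $n$. Two of the points are therefore adjacent. Drawing them independently from $\nu$ conditioned on a set $S$ and taking a union bound, we see that the adjacent pairs in $S\times S$ have measure at least $2\nu(S)^2/N^2$.

Consider the symmetric functions $Q:\Omega^2\to[0,N^2]$ that vanish off the adjacent pairs and satisfy $\delta(\xi)=1-\int Q(\xi,\xi')\dd\nu(\xi')\ge0$. By weak compactness, one of them maximizes $\iint Q\dd\nu\dd\nu$. For this maximizer, let $S=\{\delta>0\}$. Adding $(1-Q/N^2)\delta(\xi)\delta(\xi')$ on the adjacent pairs preserves all constraints. Hence $Q=N^2$ on almost all adjacent pairs in $S\times S$, and:
\[
\nu(S)\ge\iint_{S\times S}Q\dd\nu\dd\nu\ge2\nu(S)^2 .
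\]
It follows that $\nu(S)\le1/2$ and $\iint Q\dd\nu\dd\nu\ge1/2$.

Define $K(\xi,\xi')=(4/\gamma)\alpha(\xi)\alpha(\xi')Q(\xi,\xi')\sgn P(\xi,\xi')$ on $\Omega^2$, and $K=0$ elsewhere. Schur's test with the weight $\alpha$ bounds the operator norm of $|K|$ by $4/\gamma$. Moreover, $\iint K^2\dd\mu\dd\mu\le16\gamma^{-2}\iint Q^2\dd\nu\dd\nu\le16N^2/\gamma^2$, so $K\in\mathcal K$. Finally, the symmetry of $Q$ and the definition of adjacency give $\iint KP\dd\mu\dd\mu\ge2\iint Q\dd\nu\dd\nu\ge1$. This proves \eqref{eq:separation}.
\end{proof}

\begin{theorem}\label{th:arb_upper}
Let $\mu$ be any distribution satisfying \eqref{eq:iso}, and let $n^{10}\le M\le e^n$. There is a kernel, depending only on $\mu$ and $M$, with the following property. For every expert satisfying \eqref{eq:long}, with probability at least $1-5M^{-1/10}$, the controller \eqref{eq:controller} is globally stabilizing and, for all seminorms $q$ simultaneously:
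\[
\widehat J_q\le C\sqrt{\frac{n\log n}{\log M}}\,J_q .
\]
\end{theorem}
\begin{proof}
Let $N=\lfloor M^{1/40}\rfloor$ and $\gamma^2=c_2\log N/(n\log n)$, where $c_2=\min\{c_1,1\}/2$. Then $\gamma<1/4$. There is an absolute constant $C_1$ such that $M\ge n^{C_1}$ implies $N\ge\max\{n,16\}$ and $\gamma^2\ge1/n$. In that case \eqref{eq:alon} applies and exceeds $n$. Lemma \ref{lem:duality} then gives a kernel of gain $4/\gamma$ and size at most $16N^3\le M^{1/10}$.

If $M<n^{C_1}$, take $K(\xi,\xi')=n\,\xi\cdot\xi'$. By \eqref{eq:iso} and the Cauchy--Schwarz inequality, it is a kernel of size $n$ and gain $\sqrt n$. In both cases the result follows from Theorem \ref{th:transfer}.
\end{proof}

\begin{remark}
The kernel of Lemma \ref{lem:duality} is obtained by duality, and we make no claim about the cost of computing it.
\end{remark}

\subsection{Optimality of the learned controller}

The last result shows that Theorem \ref{th:arb_upper} is sharp up to a factor of order $\sqrt{\log n}$. As before, learners may be adaptive and randomized.

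\begin{theorem}\label{th:arb_lower}
Let $n$ be sufficiently large, let $n\le M\le e^{cn}$, and consider $\dot z=v$ on $\R^n$. There is a distribution $\mu$, with finite and nonsingular second moment matrix, for which the following holds. For every $T$ and every learner, there are a seminorm $q$ and a globally Lipschitz, globally exponentially stabilizing static expert such that, with probability at least $9/10$:
\[
\widehat J_q\ge c\sqrt{\frac n{\log M}}\,J_q .
\]
After the normalization \eqref{eq:iso}, the expert satisfies \eqref{eq:long} for all $T$ above a threshold that depends only on $\mu$ and $M$.
\end{theorem}
\begin{proof}
Let $a=\lfloor n/2\rfloor$ and $b=n-a$, and regard $\R^a$ as a subspace of $\R^b$. Put $\gamma^2=5\log(2M)/a$, so that $\gamma\le1/2$ if $c$ is small. By (F4) and a union bound, there are unit vectors $\theta^1,\dots,\theta^{2M}$ that span $\R^a$ and satisfy $|\theta^i\cdot\theta^j|\le\gamma$ for $i\ne j$. Under $\mu$, let $\xi_1$ be uniform on these vectors and let $\xi_2$ be an independent standard Gaussian vector.

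For independent uniform signs $\sigma_1,\dots,\sigma_{2M}$, use \eqref{eq:instance} with:
\begin{align*}
F(\theta)&=\sum_i\sigma_i\max\{1-2|\theta-\theta^i|,0\}\,\theta^i,\\
q_0(\xi_1,y_2)&=\max\Big\{|\xi_1|,\ |y_2|,\ \max_i\frac{|\theta^i\cdot\xi_1-\sigma_i\theta^i\cdot y_2|}{2\gamma}\Big\}.
\end{align*}
The vectors $\theta^i$ are at distance at least one from each other, so at most one term of $F(\theta)$ is nonzero. Thus $|F|\le1$ on the sphere, which gives the last claim of the theorem, and each demonstration reveals at most one sign. Since $q_0(\theta^i,F(\theta^i))=1$, we have $J_q^2\le1/2$.

Condition on the learner's seed and the revealed signs. At least $M$ signs remain independent and uniform. If $\widehat J_q$ is finite, a property that does not depend on the signs, let $h^i=\E[\bar y\mid\xi_1=\theta^i]$. These vectors are fixed by the conditioning. By Chebyshev's inequality, with probability at least $1-4/M$, we have $\sigma_i\theta^i\cdot h^i\le0$ for at least $M/4$ indices. Each of them has $q_0(\theta^i,h^i)\ge1/(2\gamma)$. Lemma \ref{lem:reduction}(ii) and Jensen's inequality then give:
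\[
\widehat J_q^{\,2}\ge\frac12\cdot\frac1{2M}\sum_iq_0(\theta^i,h^i)^2\ge\frac1{64\gamma^2}\ge\frac{J_q^2}{32\gamma^2}.
\]
Averaging over the signs provides one choice for which this holds with probability at least $1-4/M\ge9/10$.
\end{proof}

\end{document}
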